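\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}

\title{Optimal Quantum Algorithm for Matrix Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be $d$-sparse with $\|A-I\|\le 1-1/\kappa$, and let $\|\log(A)\ket b\|\ge\mu$. The algorithm of Zhang and Xiang prepares the state $\log(A)\ket b/\|\log(A)\ket b\|$ with $\widetilde O(d\kappa^3/\mu)$ matrix queries, and later techniques give $\widetilde O(\sqrt d\,\kappa/\mu)$. We determine the query complexity up to an absolute constant factor. For fidelity $1-\epsilon^2$ it is
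\[
\Theta\left(\sqrt d\left[\kappa^{\frac{1-\epsilon}{1+\epsilon}}\log\Big(1+\frac1{\sqrt{\epsilon\log\kappa}}\Big)+\frac{\log\kappa}{\mu}\right]\right).
\]
Thus the costs of conditioning and of postselection add, and at every fixed error the dependence on $\kappa$ is sublinear. The same algorithm uses the optimal number $\Theta(\log\kappa/\mu)$ of preparations of $\ket b$. The matrix need not be normal.
\end{abstract}

\section{Introduction}

Quantum linear system algorithms \cite{HHL,CKS}, together with linear combinations of unitaries (LCU), can apply any matrix function that is a weighted sum of resolvents. Takahira et al.\ \cite{TOSU} obtained such sums from Cauchy's formula, and Jiang and An \cite{JA} analyzed this approach in detail. Zhang and Xiang \cite{ZX} treated the principal logarithm through a real integral formula. For a $d$-sparse matrix with $\|A-I\|\le1-1/\kappa$, one round of their algorithm makes $\widetilde O(d\kappa^2)$ queries. Amplitude amplification raises this to $\widetilde O(d\kappa^3/\mu)$, where $\mu$ is a lower bound on $\|\log(A)\ket b\|$.

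Better tools have appeared since. Polynomials of non-normal matrices can be implemented at a cost linear in the degree \cite{GLS,WLCL}. For the logarithm, Wang, Liang, Chen and Liu \cite[Section 5.4]{WLCL} obtain $O(\frac{\kappa\log\kappa}{\mu}\log\frac{\log\kappa}{\mu\epsilon})$ calls to a block-encoding of $(A-I)/(1-1/\kappa)$, where $\epsilon$ is the error. Bravo-Prieto, Harrow and Kothari \cite{BHK} showed that sparse linear systems have query complexity $\Theta(\kappa\sqrt d\log(1/\epsilon))$; see also \cite{BRSL,LW,ADSZZ}. Inserting their sparse block-encoding into the integral formula gives $\widetilde O(\sqrt d\,\kappa/\mu)$ queries for the logarithm. To our knowledge this is the best bound in the literature.

In this work we find the exact order of the complexity. Write
\[
L=\log\kappa,\qquad \theta=\frac{1-\epsilon}{1+\epsilon},\qquad
\Lambda=\kappa^{\theta}\log\Big(1+\frac1{\sqrt{\epsilon L}}\Big).
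\]
Theorems \ref{upper} and \ref{lower} show that
\begin{equation}\label{main}
\Theta\big(\sqrt d\,(\Lambda+L/\mu)\big)\ \text{ matrix queries}\qquad\text{and}\qquad \Theta(L/\mu)\ \text{ preparations of }\ket b
\end{equation}
are necessary and simultaneously sufficient. For $\epsilon L\le1/2$, $\Lambda$ has order $\kappa\log(1/(\epsilon L))$. For $\epsilon L\ge1/2$ it has order $\kappa^\theta/\sqrt{\epsilon L}$. For example, at $\epsilon=1/3$ and $\mu=\kappa^{-1/2}$ the bound improves from $\widetilde O(\sqrt d\,\kappa^{3/2})$ to $\Theta(\sqrt{d\kappa}\log\kappa)$.

We factor the logarithm so that the only expensive factor is applied once, after all amplification. We then truncate this factor and compensate with a filter on the small singular values. Amplifying cheap stages first is the idea of variable-time amplitude amplification \cite{Amb}, and a related saving for LCU appears in \cite{ADSZZ}. Splitting a logarithm is also used in classical preconditioning \cite{TSKZ}. Error-dependent exponents are known from multiplicative entropy estimation \cite{GHS}. The sources of the two auxiliary Lemmas \ref{compile} and \ref{xor} are given where they are stated.

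We now fix the model. Each row and each column of $A\in\mathbb C^{N\times N}$ has a list of $d$ distinct positions, containing its nonzero entries and its diagonal entry. As in \cite{LW}, listed entries may be zero. The oracle $\cP_A$ provides the entries, $\ket{i,j,z}\mapsto\ket{i,j,z\oplus A_{ij}}$, and the row and column lists, by permutations $\ket{i,l}\mapsto\ket{i,\nu(i,l)}$. Entries are treated as exact. The oracle $\cP_b$ maps $\ket0$ to $\ket b$. Inverse and controlled calls are allowed, and only oracle calls are counted. All norms are 2-norms. The letters $c,C$ and all implied constants denote positive absolute constants, and $\kappa$ is larger than a suitable absolute constant.

\begin{definition}[Matrix logarithm problem]\label{problem}
Let $d\ge3$, $0<\epsilon\le1/2$ and $0<\mu\le L/3$. We are given $\cP_A$ and $\cP_b$, in any dimension $N$, with
\[
\|A-I\|\le1-1/\kappa,\qquad \|\log(A)\ket b\|\ge\mu .
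\]
The algorithm must report success with probability at least $1/2$. Conditioned on success, its output $\varrho$ must satisfy $\bra f\varrho\ket f\ge1-\epsilon^2$, where $\ket f=\log(A)\ket b/\|\log(A)\ket b\|$.
\end{definition}

Here $\|\log A\|\le L$, so the restriction on $\mu$ is mild. Our algorithm has a pure output. For pure outputs, the Euclidean error $\epsilon'$ used in \cite{ZX} corresponds to $\epsilon=\epsilon'\sqrt{1-\epsilon'^2/4}$.

A circuit \emph{encodes} a matrix $X$ if $X$ is the block obtained by fixing some input and output qubits to zero. It \emph{prepares} $X$ if $X$ is a single column. We use the following standard results.

\begin{theorem}[\cite{GSLW}]\label{qsvt}
\begin{enumerate}
\item[(a)] Encodings can be multiplied, and encodings of $X_j$ give an encoding of $\sum_j\alpha_jX_j$ whenever $\sum_j|\alpha_j|\le1$.
\item[(b)] Let $P$ be an odd real polynomial of degree $k$ with $|P|\le1$ on $[-1,1]$. Then $O(k)$ uses of an encoding of $X$ and its inverse apply $P$ to the singular values of $X$.
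\item[(c)] Let $0<\lambda,\delta\le1/2$, and let $X$ be square with singular values at least $\lambda$. Then $O(\lambda^{-1}\log(1/\delta))$ uses encode a matrix within $\delta$ of $\frac\lambda2X^{-1}$.
\end{enumerate}
\end{theorem}

Section 2 develops the approximation and Section 3 describes the algorithm. Its error and success probability are bounded in Sections 4 and 5. Section 6 implements it with the sparse oracles, Section 7 proves the lower bounds, and Section 8 concludes.

\section{Approximation by integral formula}

For the upper bound we need only the following consequence of $\|A-I\|\le1-1/\kappa$:
\begin{equation}\label{acc}
A+A^\dagger\ge0,\qquad \|A\|\le2,\qquad \|A^{-1}\|\le\kappa .
\end{equation}
A matrix with $A+A^\dagger\ge0$ is called accretive. It satisfies von Neumann's inequality \cite{vN}: $\|g(A)\|\le\sup_{\operatorname{Re}z>0}|g(z)|$ for $g$ analytic in the open right half-plane and near the spectrum.

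For $s\ge0$ put $R_s=(A+s)^{-1}$ and $\lambda_s=s+1/\kappa$. Since $\|(A+s)x\|^2\ge\|Ax\|^2+s^2\|x\|^2$, we have $\|R_s\|\le2/\lambda_s$. We use
\[
h(z):=\frac{\log z}{z-1}=\int_0^\infty\frac{ds}{(1+s)(z+s)},\qquad \frac1{h(z)}=\int_0^1z^\alpha\,d\alpha .
\]
The first integral is the formula used in \cite{ZX}, after a change of variable. Set $u=\kappa^{-1/8}$ and, for $0\le t\le u$,
\[
G=\int_u^\infty\frac{R_s}{1+s}\,ds,\qquad K_t=\int_t^u\frac{I+(u-s)R_s}{u(1+s)}\,ds .
\]
Finally let
\[
y=\log(A)\ket b,\qquad v=(A-I)\ket b,\qquad w=uR_uv .
\]

\begin{lemma}\label{split}
We have $y=Gv+K_0w$, $\ \|K_0\|\le3L$, $\ \|v\|\le3\|y\|$ and $\|w\|\le8\|y\|/L$.
\end{lemma}

\begin{proof}
The resolvent identity gives $(I+(u-s)R_s)R_u=R_s$. Hence $G+K_0uR_u=h(A)$, and $y=h(A)v$ gives the first claim. Next, $\|K_0\|\le\int_0^u(1/u+2/\lambda_s)\,ds\le3L$.

For $\operatorname{Re}z>0$, $s>0$ and $0\le\alpha\le1$ we have $|z^\alpha s/(z+s)|\le s^\alpha$, because $|z+s|\ge\max(|z|,s)$. By von Neumann's inequality, $\|sR_sh(A)^{-1}\|\le\int_0^1s^\alpha d\alpha$. Taking $s=u$ bounds $w$. Taking $s=1$ bounds $v=(A+1)R_1h(A)^{-1}y$.
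\end{proof}

To truncate $K_0$ accurately, we compare functions of $A$ with functions of the positive matrix $S=(AA^\dagger)^{1/2}$. The next lemma is a consequence of Kato's inequality \cite[Theorem 1.1]{Kato}: for accretive $A$ and $0\le\alpha<1/2$,
\[
\|(A^\dagger)^\alpha x\|\le\tan\tfrac{\pi(1+2\alpha)}4\,\|A^\alpha x\| .
\]

\begin{lemma}\label{kato}
Every invertible accretive $A$ satisfies $\|S^{-\alpha}A^\alpha-I\|\le C\alpha$ for $0\le\alpha\le1$, and $\|\log A-\log S\|\le C$.
\end{lemma}

\begin{proof}
The function $F(\zeta)=S^{-\zeta}A^\zeta$ is entire, $F(0)=I$, and $F(1)$ is unitary. For real $\tau$ we have $F(\zeta+i\tau)=S^{-i\tau}F(\zeta)A^{i\tau}$ and $\|A^{i\tau}\|\le e^{\pi|\tau|/2}$. The three-lines theorem for $e^{\zeta^2}F(\zeta)^{-1}$ on $0\le\operatorname{Re}\zeta\le1$ therefore gives $\|F(1/4)^{-1}\|\le C$. By Kato's inequality,
\[
F(-1/4)=\big(F(1/4)^{-1}\big)^\dagger\,(A^\dagger)^{1/4}A^{-1/4}
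\]
also has norm at most $C$. The three-lines theorem for $e^{\zeta^2}F(\zeta)$ on $-1/4\le\operatorname{Re}\zeta\le1$ now bounds $F$ by a constant on $[0,1]$ and on the disk $|\zeta|\le1/4$. Schwarz's lemma gives both claims, since $F'(0)=\log A-\log S$.
\end{proof}

Fix $\eta\in[1/L,1/2]$ and define
\begin{equation}\label{param}
m=\eta L,\quad \vartheta=\frac{1-\eta}{1+\eta},\quad n=\Big\lceil\frac{\kappa^\vartheta}{\sqrt m}\Big\rceil,\quad t=\frac1n,\quad \gamma=\vartheta m+\frac12\log m .
\end{equation}
Then $m/3\le\gamma\le2m\le L$ and $\log n\ge L/4$. In particular $t/u\le\kappa^{-1/8}$. Our filter is the Fej\'er kernel
\[
\phi(x)=\Big|\frac1n\sum_{k=0}^{n-1}e^{2ik\omega}\Big|^2=\frac{\sin^2n\omega}{n^2\sin^2\omega},\qquad \omega=\arctan x .
\]
For some $c\le1$ it satisfies
\begin{equation}\label{fejer}
1-n^2x^2\le\phi(x)\le\frac1{1+cn^2x^2}\qquad(0\le x\le2).
\end{equation}
Indeed, $\phi$ is the mean of $\cos(2(k-k')\omega)$ over $0\le k,k'<n$, the mean of $(k-k')^2$ is $(n^2-1)/6$, and $x/2\le\omega\le x$. This gives the lower bound, and the upper bound when $n\omega\le\pi/2$. Otherwise use $n^2\sin^2\omega\ge\max(2,n^2x^2/5)$.

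\begin{lemma}\label{scalar}
Let $\beta(x)=\gamma\phi(x)-\frac12\log(1+t^2/x^2)$. For $1/\kappa\le x\le2$,
\[
|\beta(x)|\le(\eta+C/L)\,h(x),\qquad |\beta(x)|\le CL\min(1,t/x).
\]
\end{lemma}

\begin{proof}
The second bound follows from (\ref{fejer}) and $\gamma\le L$. For the first, put $z=nx$. Since $h(x)=\int_0^1(s+(1-s)x)^{-1}ds\ge\log(1+1/x)$, we have
\begin{equation}\label{hlow}
h(x)\ge\log n-\log z,\qquad h(x)\ge\frac L{4\max(1,z)} .
\end{equation}
Also $\eta\log n\ge\gamma-\frac{1+\eta}2\log m$ by (\ref{param}).

We first bound $\beta$ from above, with $c$ as in (\ref{fejer}). If $z\le8/c$, then $\phi\le1-c'z^2$ for an absolute $c'>0$, so
\[
\beta-\eta h\le(1+\eta)\log(z\sqrt m)-c'\gamma z^2=O(1)=O(h/L).
\]
Here we used $\gamma\ge m/3$ and (\ref{hlow}). If $z\ge8/c$, then $\beta\le\gamma/(cz^2)\le m/(4z)\le\eta h$.

We next bound $-\beta$. If $z\ge1$, then $-\beta\le1/(2z^2)\le2h/L$. If $n/\kappa\le z\le1$, then
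\[
-\beta-\eta h\le1-(1-\eta)\log z-\gamma+\gamma z^2-\eta\log n .
\]
The right side is convex in $z$, and it is at most $1$ at $z=1$. At $z=n/\kappa$ it equals
\[
1+(1-\eta)L-\log n-\gamma+\gamma n^2/\kappa^2\le9,
\]
because $\log n+\gamma\ge\vartheta L+\vartheta m=(1-\eta)L$ and $n\le2\kappa/\sqrt m$. Hence $-\beta-\eta h\le9\le36h/L$.
\end{proof}

\begin{theorem}\label{approx}
There is an absolute constant $C_0$ such that, with the parameters (\ref{param}),
\[
\big\|Gv+(K_t+\gamma\phi(S))w-y\big\|\le(\eta+C_0/L)\|y\| .
\]
\end{theorem}

\begin{proof}
The integrand of $K_0$ differs from $R_s$ by at most $1/u+(2s/u)\|R_s\|\le5/u$. Hence, in operator norm,
\[
K_0-K_t=\log(A+t)-\log A+O(1).
\]
Apply Lemma \ref{kato} to $A$ and to $A+t$. Since
$S^2+t^2\le(A+t)(A+t)^\dagger\le2(S^2+t^2)$
and the logarithm is operator monotone, we get $K_0-K_t=\frac12\log(I+t^2S^{-2})+O(1)$. By Lemma \ref{split}, the vector to be bounded is therefore $\beta(S)w$, up to an error $O(\|y\|/L)$.

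Now $w=h(A)^{-1}y-Aw/u$. Lemma \ref{scalar} gives $\|\beta(S)S^\alpha\|\le CLt^\alpha$ for $0\le\alpha\le1$. Since $S^{-1}A$ is unitary,
\[
\|\beta(S)Aw/u\|=O(t/u)\|y\|=O(\|y\|/L).
\]
Moreover, by Lemma \ref{kato},
\[
\big\|\beta(S)\big(h(A)^{-1}-h(S)^{-1}\big)\big\|
\le\int_0^1\|\beta(S)S^\alpha\|\,\|S^{-\alpha}A^\alpha-I\|\,d\alpha
\le CL\int_0^1\alpha t^\alpha d\alpha=O(1/L).
\]
Finally, $\|\beta(S)h(S)^{-1}\|\le\eta+C/L$ by Lemma \ref{scalar}.
\end{proof}

\section{Quantum algorithm}

We describe the algorithm in terms of an ideal operation, which Section 6 replaces by sparse queries. Let $B=\bigoplus_j(p_jA+q_jI)$ with known $p_j,q_j\in[-1,1]$. A \emph{Cayley query} is one application of
\[
U=(I-iH)(I+iH)^{-1},\qquad H=\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix}.
\]
Note that $\|H\|\le3$. Inverses, controlled versions and direct sums of Cayley queries are again Cayley queries. So an LCU of several circuits costs only as many Cayley queries as the longest one. We use three subroutines.

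\paragraph{Resolvents.} We have
\begin{equation}\label{cay}
\tfrac12(I+U)=(I+iH)^{-1},\qquad \tfrac12(I-U)=iH(I+iH)^{-1}.
\end{equation}
For $B=(A+s)/(1+s)$, the second matrix has singular values at least $\lambda_s/(5(1+s))$. Invert it by Theorem \ref{qsvt}(c), multiply by the first matrix, and take the lower left block. This encodes $\lambda_sR_s/10$ to any error $\xi\le1/2$ with $O(\frac{1+s}{\lambda_s}\log\frac1\xi)$ Cayley queries.

\paragraph{Filter.} For $B=A$ we have $U=e^{-2i\arctan H}$. The upper left block of $X^\dagger X$, where $X=\frac1n\sum_{k<n}U^k$, is $\phi(S)$. Thus $O(n)$ Cayley queries encode $\phi(S)$ exactly.

\paragraph{Amplification.} Let $k$ be odd, and let a circuit prepare $\psi\ne0$. With $O(k)$ uses of it we can prepare $a\psi$, where
\begin{equation}\label{amp}
a\ge\tfrac15\min(k,1/\|\psi\|),
\end{equation}
without knowing $\|\psi\|$. To see this, apply Theorem \ref{qsvt}(b) to $P(x)=\frac1{2k}\int_0^x(T_k(s)/s)^2ds$, where $T_k$ is the Chebyshev polynomial. The bound $|T_k(s)|\le\min(k|s|,1)$ gives $|P|\le1$. The bound $|T_k(s)|\ge2ks/\pi$ on $[0,1/k]$ gives $P(x)\ge\frac15\min(kx,1)$ on $[0,1]$.

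\medskip
Put $\delta=\epsilon/L^3$ and $C_1=C_0+89$. We choose the parameters in one of two ways.
\begin{itemize}
\item[(i)] If $\epsilon L<2C_1$, take $t=\gamma=0$ and $D=\kappa\log(3+200/(\epsilon L))$.
\item[(ii)] If $\epsilon L\ge2C_1$, take $\eta=\epsilon-C_1/L$, the parameters (\ref{param}), and $D=n$.
\end{itemize}
In both cases $D\lambda_t\ge1$.

The integrals $G$ and $K_t$ are replaced by finite Riemann sums and implemented by LCU. The number of nodes does not affect the query count. Since $\|dR_s/ds\|\le4/\lambda_s^2$, we can make the quadrature error as small as we like, uniformly in $A$. The total LCU weights are at most constant multiples of
\[
\int_u^\infty\frac{ds}{s(1+s)}=O(L)\qquad\text{and}\qquad\int_t^u\Big(\frac1u+\frac1{\lambda_s}\Big)ds=O(L).
\]

\begin{description}
\item[Step 1.] With $B=A-I$, prepare
\[
v'=\tfrac12(I-U)\ket1\ket b=i(I+iH)^{-1}\ket0v .
\]
Amplify with the least odd $k_1\ge1/\mu$, obtaining $a_1v'$.

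\item[Step 2.] Invert $\frac12(I+U)$, whose singular values are at least $1/4$, to recover $v$. Then apply a constant multiple of the column with blocks $G/L$ and $uR_u$. Perform all inversions in this step to error $\delta$. Up to a known phase, this prepares $c_1a_1\tilde x/L$, where $c_1$ is an absolute constant and $\tilde x$ approximates
\[
x=\begin{pmatrix}Gv\\Lw\end{pmatrix}.
\]
Amplify with the least odd $k_2\ge L/\max(1,\mu)$, obtaining $a_2\tilde x$.

\item[Step 3.] Let $\tilde K$ be the LCU approximation of $K_t+\gamma\phi(S)$ in which $\lambda_sR_s/10$ is encoded to error $e^{-D\lambda_s}$. Every node needs only $O(D)$ Cayley queries. Apply a constant multiple of the row $(I,\ \tilde K/L)$. This prepares $c_2a_2\tilde y$, where $c_2$ is an absolute constant and $\tilde y=(I,\ \tilde K/L)\,\tilde x$.

\item[Step 4.] Implement the whole circuit of Steps 1--3 by Lemma \ref{compile}, with error $\delta$. Measure all ancillas, and report success if they are zero.
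\end{description}

\section{Error estimates}

\begin{theorem}\label{error}
We have $\|\tilde x-x\|=O(L\delta)\|y\|$ and $\|\tilde y-y\|\le\epsilon(1-1/L)\|y\|$.
\end{theorem}

\begin{proof}
Step 1 is exact, and $\|v'\|\le\|v\|\le3\|y\|$. Before its amplification, Step 2 applies an encoding with operator error $O(\delta)$ to $a_1v'$. This gives the first bound.

In Step 3 the errors of the resolvents add up to at most
\[
\int_t^u\frac{10e^{-D\lambda_s}}{\lambda_s}\,ds\le10e^{-D\lambda_t}.
\]
With a fine enough quadrature, $\|\tilde K-K_t-\gamma\phi(S)\|\le11e^{-D\lambda_t}$. Since $\|\tilde K\|=O(L)$, Lemma \ref{split} gives
\[
\big\|\tilde y-Gv-(K_t+\gamma\phi(S))w\big\|\le\Big(\frac{88e^{-D\lambda_t}}L+O(\epsilon/L^2)\Big)\|y\| .
\]
In case (i), $Gv+K_0w=y$, and the relative error is at most $0.44\epsilon+O(\epsilon/L^2)$. In case (ii), Theorem \ref{approx} bounds it by
\[
\eta+\frac{C_0+88}L+O(\epsilon/L^2)=\epsilon-\frac1L+O(\epsilon/L^2).
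\]
Both are at most $\epsilon(1-1/L)$ for large $\kappa$.
\end{proof}

\section{Success probability}

\begin{theorem}\label{success}
The vector $c_2a_2\tilde y$ prepared in Step 3 has norm $\Omega(1)$.
\end{theorem}

\begin{proof}
We have $\|v'\|\le\|v\|\le3\min(1,\|y\|)$, $k_1\ge\max(1,1/\mu)$ and $\|y\|\ge\mu$. Thus (\ref{amp}) gives $a_1\ge1/15$ and $a_1\|y\|\ge1/15$. It follows that $a_1\|y\|\ge\max(1,\mu)/15$.

By Lemma \ref{split}, $\|Lw\|\le8\|y\|$ and $\|Gv\|=\|y-K_0w\|\le25\|y\|$. Conversely, $\|y\|=\|(I,\ K_0/L)x\|\le4\|x\|$. With Theorem \ref{error}, the norms of $x$, $\tilde x$, $y$ and $\tilde y$ therefore agree up to constant factors.

The vector amplified in Step 2 thus has norm $\Omega(\max(1,\mu)/L)$. By (\ref{amp}) and the choice of $k_2$, we get $a_2\|\tilde x\|=\Omega(1)$. Hence $a_2\|\tilde y\|=\Omega(1)$.
\end{proof}

\section{Implementation by sparse oracles}

\subsection{The Cayley queries}

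Approximating each Cayley query separately would lose a logarithmic factor, so we approximate the whole circuit at once. The method is not ours. It uses the transducers of Belovs, Jeffery and Yolcu \cite{BJY}, the sparse lift with bounded second moment of Li and Wang \cite{LW} (who report that Low found it independently), and a combination of different run lengths as in \cite{ADSZZ}. We prove the form that we need, in which $\cP_b$ is counted separately.

\begin{lemma}\label{compile}
Let a unitary circuit $\mathcal U$ use $q$ Cayley queries and $q_b\ge1$ calls to $\cP_b$, and let $0<\delta\le1/2$. Then $\mathcal U/4$ can be encoded to error $\delta$ with $O(\sqrt d\,(q+q_b+\log(1/\delta)))$ calls to $\cP_A$ and $O(q_b)$ calls to $\cP_b$.
\end{lemma}

\begin{proof}
Let $\cH$ be the space of the circuit. For a unitary $V$ on $\cH\oplus\mathcal M$, where $\mathcal M$ is a memory space, define its transfer function $F$ by
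\[
F(z)\xi\oplus\psi=V(\xi\oplus z\psi),\qquad |z|<1,
\]
where $\psi$ is determined by $\xi$. The function $F$ is rational and $\|F\|\le1$, so it extends analytically to the closed unit disk. Suppose that we start with empty memory and apply $V$ repeatedly, using a fresh copy of $\cH$ at each step. Then the $k$th Taylor coefficient of $F$ maps the input at step $j$ to the output at step $j+k$. Multiplying unitaries with separate memories multiplies their transfer functions.

Put $r=1/(40\sqrt d)$ and $\Omega=\{|z|\le1\}\cup\{|z-1|\le r\}$.

\emph{One Cayley query.} Let $O_\nu$ be the location oracle of $H$, and define
\[
J\ket i=\frac1{\sqrt d}\sum_{l=1}^d\ket{i,l},\qquad
Z=\sqrt d\;O_\nu^\dagger\Big(\sum_{i,j}H_{ij}\ket{i,j}\bra{j,i}\Big)O_\nu .
\]
Then $Z$ is Hermitian, $\|Z\|\le3\sqrt d$ and $J^\dagger ZJ=H/\sqrt d$. The matrix $J^\dagger Z^2J$ is diagonal, with entries $\sum_j|H_{ij}|^2\le9$. The unitary $E=(I-iZ)(I+iZ)^{-1}$ costs $O(1)$ queries, since after conjugation by $O_\nu$ it consists of blocks of size at most two, each determined by one entry of $A$.

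Let $V_0$ be the reflection about the subspace $\{\xi\oplus d^{1/4}J\xi\}$, which needs no queries, and take $V=V_0(I\oplus E)$. The sum of the input and output of $V_0$ lies in this subspace, and their difference is orthogonal to it. Therefore
\[
(I+zE)\psi=d^{1/4}J(I+F)\xi,\qquad (I-F)\xi=d^{1/4}J^\dagger(I-zE)\psi .
\]
So $F=2(I+Y)^{-1}-I$, where, with $\zeta=(1-z)/(1+z)$,
\[
Y=\sqrt d\,J^\dagger\frac{I-zE}{I+zE}J=iH+\sqrt d\,\zeta\,J^\dagger\frac{I+Z^2}{I+i\zeta Z}J .
\]
For $|z-1|\le r$ we have $|\zeta|\le r$ and $\|(I+i\zeta Z)^{-1}\|\le2$, so $\|Y-iH\|\le20\sqrt d\,r=1/2$. Hence $F$ is analytic on $\Omega$, $\|F\|\le5$ there, and $F(1)=U$.

\emph{The whole circuit.} Put $m=q+q_b+\lceil\log(1/\delta)\rceil$ and $\Delta=\lceil m/(rq_b)\rceil$. Replace each Cayley query by the unitary above, with its own memory, and keep the oracle-free gates.

Replace each gate $P$ that calls $\cP_b$ by the cyclic shift on $\cH\oplus\cH^{\oplus\Delta}$, and apply $P$ to all of this memory after every $\Delta$th step. Each input leaves exactly $\Delta$ steps later and meets $P$ exactly once. The input--output map is therefore that of the transfer function $z^\Delta P$.

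The factors $E$ act on separate memories. They can be moved to the start of a step and applied together with $O(1)$ queries. Likewise, all the memories for $\cP_b$ are served with $O(1)$ calls every $\Delta$ steps. The resulting transfer function $\cF=\sum_k\cF_kz^k$ is analytic on $\Omega$, with
\[
\cF(1)=\mathcal U,\qquad \|\cF\|\le5^q(1+r)^{q_b\Delta}\le(5e^2)^m\quad\text{on }\Omega .
\]

\emph{Recovering $\cF(1)$.} Spread the input uniformly over $j$ copies of $\cH$, run $j$ steps, and project onto the uniform superposition. This encodes
\[
\Sigma_j=\sum_{k<j}\Big(1-\frac kj\Big)\cF_k=\frac1j\operatorname{Res}_{z=0}\frac{\cF(z)}{z^j(1-z)^2}.
\]
Let $e_k(x)=(1+x+\dots+x^{k-1})/k$. For an integer $M\ge1$, put $\ell_1=\lceil8/r\rceil$, $\ell_2=M\ell_1$ and $g=e_{\ell_2}e_{\ell_1}^M$. The polynomial
\[
\sum_jp_jx^j:=(x-1)g(x)=(x^{\ell_2}-1)e_{\ell_1}(x)^M/\ell_2
\]
has degree at most $2\ell_2$ and $\sum_j|p_j|\le2/\ell_2$. So $\sum_jj|p_j|\le4$, and LCU encodes $\frac14\sum_jjp_j\Sigma_j$ in $2\ell_2$ steps. Since $g(1)=1$, the residue theorem gives
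\[
\sum_{j\ge1}jp_j\Sigma_j-\cF(1)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\cF(z)g(1/z)}{z(1-z)}\,dz .
\]
On $\partial\Omega$ we have $1\le|z|\le2$ and $|z-1|\ge r$. There $|e_k(1/z)|\le4/(k|z-1|)$, so $|g(1/z)|\le2^{2-M}/(\ell_2|z-1|)$. As $\oint_{\partial\Omega}|z-1|^{-2}|dz|=O(1/r)$, the error is $O((5e^2)^m2^{-M})$. This is at most $\delta$ for some $M=O(m)$. We use $O(\ell_2)=O(m\sqrt d)$ calls to $\cP_A$ and $O(\ell_2/\Delta)=O(q_b)$ calls to $\cP_b$.
\end{proof}

\subsection{Total complexity}

\begin{theorem}\label{upper}
The problem in Definition \ref{problem} can be solved with $O(\sqrt d\,(\Lambda+L/\mu))$ calls to $\cP_A$ and $O(L/\mu)$ calls to $\cP_b$. This remains true if $\|A-I\|\le1-1/\kappa$ is weakened to (\ref{acc}).
\end{theorem}

\begin{proof}
Steps 1--3 call $\cP_b$ only $O(k_1k_2)=O(L/\mu)$ times. Their number of Cayley queries is
\[
O\big(k_2(k_1+u^{-1}\log(1/\delta))+D\big)=O\big(L/\mu+L\kappa^{1/8}\log(L/\epsilon)+D\big).
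\]
In case (i), $\kappa^\theta\ge\kappa e^{-2\epsilon L}=\Omega(\kappa)$, so $\Lambda=\Theta(\kappa\log(2+1/(\epsilon L)))$. In case (ii), $\Lambda=\Theta(\kappa^\theta/\sqrt{\epsilon L})$, while $\eta\ge\epsilon/2$ and $\vartheta\le\theta+2C_1/L$. In both cases $D=O(\Lambda)$ and $L\kappa^{1/8}\log(L/\epsilon)=O(\Lambda)$. Lemma \ref{compile} now gives the query counts.

By Theorem \ref{success}, Step 4 succeeds with probability $\Omega(1)$, and its output is proportional to a vector $y'$ with $\|y'-\tilde y\|=O(\delta)\|y\|$. By Theorem \ref{error}, $\|y'-y\|\le\epsilon\|y\|$. So the sine of the angle between $y'$ and $y$ is at most $\epsilon$, and the fidelity is at least $1-\epsilon^2$. A constant number of repetitions raises the success probability to $1/2$.
\end{proof}

\section{Lower bounds}

All our instances have the form $A=I-\rho W$, where $\rho=1-1/\kappa$ and $W$ is a real contraction. In the bounds for $\cP_A$, the state $\ket b$ and the lists are fixed, so these bounds allow unlimited use of $\cP_b$.

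\subsection{Hidden signs}

Let $k=\lfloor(d-1)/2\rfloor\ge d/4$. A \emph{wire} from a basis vector $g$ to a basis vector $g'$ consists of $2k$ further basis vectors $a_j$ and bits $x_j$, with
\[
Wg=\sum_{j=1}^{2k}s_jx_ja_j,\qquad Wa_j=x_jg',
\]
where $s_j=1$ for $j\le k$ and $s_j=-1$ otherwise. The wire is \emph{valid} if exactly one bit $x_j$ is $1$. Its \emph{sign} is then $\sigma=s_j$, and it acts as a path $g\to a_j\to g'$ of total weight $\sigma$. The unused $a_j$ are decoupled. Every entry of $A$ depends on at most one bit.

Combining search with parity is the usual source of the factor $\sqrt d$ \cite{MKBR,BRSL}. The following XOR lemma is of a known type \cite{She}; we include a direct proof.

\begin{lemma}\label{xor}
Let $P(x)$ be the expectation of an observable of norm at most one after $Q$ matrix queries. Choose the wires independently and uniformly among valid ones. Every set $\mathcal I$ of at least $16Q/\sqrt k$ wires satisfies $|\E[P\prod_{i\in\mathcal I}\sigma_i]|\le2^{-|\mathcal I|}$.
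\end{lemma}

\begin{proof}
The circuit is defined for all Boolean $x$, valid or not. So $P$ is a multilinear polynomial of degree at most $2Q$ \cite{BBCMW}, bounded by $1$ on the solid unit cube. Fix the wires outside $\mathcal I$. Set the first $k$ bits of wire $i\in\mathcal I$ equal to a variable $p_i$, and its other bits equal to $q_i$. By multilinearity, the expectation is
\[
\Big(\prod_{i\in\mathcal I}\frac{\partial_{p_i}-\partial_{q_i}}{2k}\Big)P\,\Big|_{p=q=0}.
\]
This is a sum of $2^{|\mathcal I|}$ mixed derivatives, divided by $(2k)^{|\mathcal I|}$.

Consider one derivative, and set the variables it does not involve to zero. For the others substitute $\frac12+\frac14(\zeta\omega_i+(\zeta\omega_i)^{-1})$ with $|\omega_i|=1$. We obtain a Laurent polynomial in $\zeta$ of degree at most $2Q$, bounded by $1$ on $|\zeta|=1$, and hence by $e^{2aQ}$ at $\zeta=e^a$ for $a>0$. By the maximum principle, this bound holds on a product of filled ellipses with foci $0$ and $1$. Each ellipse contains the disk about $0$ of radius $(\cosh a-1)/2\ge a^2/4$. Cauchy's estimate bounds the derivative by $e^{2aQ}(4/a^2)^{|\mathcal I|}$. With $a=4/\sqrt k$, the expectation is at most $e^{8Q/\sqrt k}4^{-|\mathcal I|}\le2^{-|\mathcal I|}$ in absolute value.
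\end{proof}

Below, $\ell$ consecutive wires form a path $g_0\to g_1\to\dots\to g_{2\ell}$. We write $\chi$ for the product of their signs.

\subsection{Dependence on $\kappa$ and $\epsilon$}

We use a loop in which $\chi$ decides whether a known vector $e$ is close to a fixed vector of $W$. Put $m=2+\epsilon L$, and let $n=2\ell+1$ be the largest odd integer not exceeding $e^{-16}\kappa^\theta/\sqrt m$. Let $\mathsf c=1-1/(mn)$ and $\mathsf s=\sqrt{1-\mathsf c^2}$. Close the path by
\[
We=\mathsf c\,e+\mathsf s\,g_0,\qquad Wg_{2\ell}=-\mathsf s\,e+\mathsf c\,g_0 .
\]
On the span of $e$ and the path, $W$ is orthogonal. Up to a signed permutation fixing $e$, it depends only on $\chi$. Define $a_\chi=|\bra e\log(A)\ket e|$.

\begin{lemma}\label{loop}
If $\chi=-1$, then $a_\chi\ge L-12$. If $\chi=1$, then $\|\log(A)e\|\le\theta L-14$.
\end{lemma}

\begin{proof}
We use $-\log A=\int_0^\rho W(I-zW)^{-1}dz$.

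Let $\chi=-1$. Summing over first returns to $e$ gives
\[
\Gamma(z):=\bra e(I-zW)^{-1}\ket e=\frac1{1-z\varphi(z)},\qquad
\varphi(z)=\mathsf c+\frac{\mathsf s^2z^n}{1+\mathsf cz^n}=\frac{\mathsf c+z^n}{1+\mathsf cz^n}.
\]
For $0\le z<1$ we have $0\le1-\varphi\le(1-\mathsf c)\min(1,n(1-z))$. Thus $\Gamma\ge1$ and
\[
\Gamma(z)\ge\frac1{1-z}-\frac{\min(1,n(1-z))}{mn(1-z)^2}.
\]
It follows that
\[
a_\chi=\int_0^\rho\frac{\Gamma(z)-1}z\,dz\ge L-1-\frac{1+\log(\kappa/n)}m .
\]
Since $(1-\theta)L\le2\epsilon L$, we have $1+\log(\kappa/n)\le3m+16$. As $m\ge2$, the first claim follows.

Let $\chi=1$. Change signs so that all path weights are $1$, and put
\[
\psi=\frac e2+\frac{\mathsf s}{2(1-\mathsf c)}\sum_{j=0}^{2\ell}g_j .
\]
A direct calculation gives $(I-W)\psi=e$ and $\|\psi\|^2\le mn^2/2$. Also
\[
\|(I-zW)^{-1}(I-W)\|=\|I-(1-z)W(I-zW)^{-1}\|\le2 .
\]
Hence $\|(I-zW)^{-1}e\|\le\min(1/(1-z),\,n\sqrt{2m})$. Integration gives $\|\log(A)e\|\le1+\log(n\sqrt{2m})\le\theta L-14$.
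\end{proof}

\begin{lemma}\label{low1}
The problem requires $\Omega(\sqrt d\,\kappa^\theta/\sqrt{2+\epsilon L})$ calls to $\cP_A$.
\end{lemma}

\begin{proof}
Suppose that an algorithm makes $Q\le\ell\sqrt k/16$ queries. Take the direct sum of $M=\lceil L^3\rceil$ loops, with distinguished vectors $e_1,\dots,e_M$ and parities $\chi=(\chi_1,\dots,\chi_M)$. Let $\ket b=M^{-1/2}\sum_re_r$.

Choose $p$ within $1/M$ of $\theta/(1+\theta)\ge1/4$ so that $pM$ is an integer. Call $\chi$ \emph{good} if exactly $pM$ of its entries are $-1$. This is the extremal two-point distribution in the Kantorovich inequality. For good $\chi$, the number $\mathcal N=\|\log(A)\ket b\|^2$ does not depend on the input, and Lemma \ref{loop} gives
\[
(L/3)^2\le p(L-12)^2\le\mathcal N\le\big(p+(1-p)\theta^2\big)L^2 .
\]
In particular, these inputs satisfy the promise.

Measure the output with outcomes $o\in\{1,\dots,M,*\}$, where $r$ stands for $e_r$ and $*$ for the orthogonal complement of all $e_r$. For good $\chi$, the distribution $f_\chi$ of the ideal state has $f_\chi(r)=a_{\chi_r}^2/(M\mathcal N)$.

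Let $P_\chi(o)$ be the probability of success together with outcome $o$, averaged over valid inputs with parities $\chi$. Let $\bar P(o)$ be its mean over all $\chi\in\{\pm1\}^M$. By Lemma \ref{xor}, a Fourier coefficient of order $j\ge1$ of $\chi\mapsto P_\chi(o)$ is at most $2^{-\ell j}$. Since $\ell\ge\kappa^{1/4}$,
\begin{equation}\label{blind}
|P_\chi(o)-\bar P(o)|\le(1+2^{-\ell})^M-1\le2M2^{-\ell}.
\end{equation}
Fidelity does not decrease under measurement, and it is concave. So for good $\chi$,
\[
\sum_o\sqrt{P_\chi(o)f_\chi(o)}\ge\Big((1-\epsilon^2)\sum_oP_\chi(o)\Big)^{1/2},\qquad \sum_oP_\chi(o)\ge\frac12 .
\]
Replace $P_\chi$ by $\bar P$ using (\ref{blind}), average over uniformly random good $\chi$, and apply the Cauchy--Schwarz inequality. This yields $\sum_o(\E\sqrt{f_\chi(o)})^2\ge1-\epsilon^2-O(L^{-3})$. Equivalently,
\[
\sum_o\operatorname{Var}\sqrt{f_\chi(o)}\le\epsilon^2+O(L^{-3}).
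\]
But by Lemma \ref{loop}, the outcomes $1,\dots,M$ alone contribute
\begin{align*}
\frac{p(1-p)(a_{-1}-a_1)^2}{\mathcal N}
&\ge\frac{p(1-p)(1-\theta+2/L)^2}{p+(1-p)\theta^2}\\
&=\Big(\frac{1-\theta+2/L}{1+\theta}\Big)^2+O(L^{-3})\ \ge\ \epsilon^2+L^{-2}-O(L^{-3}),
\end{align*}
where we used $(1-\theta)/(1+\theta)=\epsilon$. This is a contradiction for large $\kappa$.
\end{proof}

\begin{lemma}\label{low2}
If $\epsilon L\le e^{-25}$, the problem requires $\Omega(\sqrt d\,\kappa\log(1/(\epsilon L)))$ calls to $\cP_A$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\frac\kappa{11}\log\frac1{16\epsilon L}\rfloor\ge\kappa$ and $\epsilon_1=e^{-11\ell/\kappa}/(16L)\ge\epsilon$. Take a path of $\ell$ wires. Extend it by known edges of weight $1$ up to $g_{2\ell+\lceil\kappa\rceil-1}$, which $W$ maps to zero. Put $We=\rho e+\sqrt{1-\rho^2}\,g_0$ and $\ket b=e$.

The power series of the logarithm gives $-\bra e\log(A)\ket e=-\log(1-\rho^2)\ge L-1$, so the promise holds. For each of the $\lceil\kappa\rceil$ indices $j\ge2\ell$, it also gives
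\[
-\chi\bra{g_j}\log(A)\ket e=\sqrt{1-\rho^2}\sum_{i\ge0}\frac{\rho^{2i+j+1}}{i+j+1}\ge\frac{\sqrt\kappa\,\rho^{5\ell}}{4\ell},
\]
where we kept the terms $i<\lceil\kappa\rceil$. Let $g$ be the normalized sum of these $g_j$. As $\rho\ge e^{-2/\kappa}$ and $\kappa/\ell\ge e^{-\ell/\kappa}$, we get $-\chi\bra g\log(A)\ket e\ge4L\epsilon_1$.

Since $\|\log A\|\le L$, the observable $X=\ket e\bra g+\ket g\bra e$ satisfies $\chi\bra fX\ket f\ge4\epsilon_1$. The output is within trace distance $\epsilon$ of $\ket f$, so $\chi\operatorname{tr}(X\varrho)\ge2\epsilon_1$. Measure $X$ on success and return $0$ on failure. The expectation $P$ then satisfies $\chi P\ge\epsilon_1>2^{-\ell}$ on every valid input. Lemma \ref{xor} gives $Q>\ell\sqrt k/16$.
\end{proof}

\subsection{Total lower bound}

\begin{theorem}\label{lower}
Every algorithm for the problem in Definition \ref{problem} makes $\Omega(\sqrt d\,(\Lambda+L/\mu))$ calls to $\cP_A$ and $\Omega(L/\mu)$ calls to $\cP_b$ in the worst case. Each bound holds regardless of the number of calls to the other oracle.
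\end{theorem}

\begin{proof}
Lemma \ref{low1} gives $\Omega(\sqrt d\,\Lambda)$ when $\epsilon L\ge e^{-25}$, and Lemma \ref{low2} gives it otherwise. Since $L=O(\Lambda)$, it remains to prove the bound $\Omega(\sqrt d\,L/\mu)$ for $\mu\le1$, and the bound for $\cP_b$.

Let $M=\lfloor L^2/(2\mu^2)\rfloor$. Take basis vectors $e_r$ and $e_{r,l}$ for $1\le r\le M$ and $1\le l<d$, with $e_r$ and $e_{r,l}$ in each other's lists. Let $\ket b=M^{-1/2}\sum_re_r$. For a single marked pair $(r,l)$, put $W=\ket{e_r}\bra{e_{r,l}}+\ket{e_{r,l}}\bra{e_r}$. Then
\[
\log(A)\ket b=\frac{-L(e_r+e_{r,l})+\log(1+\rho)(e_r-e_{r,l})}{2\sqrt M}.
\]
This vector has norm at least $\mu$, and its angle with the line through $e_{r,l}$ is at most $45^\circ$. As $\arcsin\epsilon\le30^\circ$, measuring the output finds the marked pair with probability at least $\frac12\cos^275^\circ>1/30$. Search among $M(d-1)$ items with this success probability needs $\Omega(\sqrt{Md})$ queries \cite{BBBV}.

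Finally, let $A=\operatorname{diag}(1,1/\kappa,1/\kappa)$, padded by an identity block if necessary. Let $\cP_b$ rotate $\ket0$ through the angle $\omega=\arcsin(\mu/L)$, either towards $\ket1$ or towards $\ket2$. Both inputs satisfy the promise, and the two oracles differ by at most $2\omega$ in norm. The target states are orthogonal, so the algorithm distinguishes the two cases with constant bias. A hybrid argument \cite{BBBV} shows that this takes $\Omega(1/\omega)=\Omega(L/\mu)$ calls.
\end{proof}

\section{Conclusion}

Theorems \ref{upper} and \ref{lower} establish (\ref{main}), which gives the query complexity of preparing the state $\log(A)\ket b/\|\log(A)\ket b\|$ jointly in $d$, $\kappa$, $\mu$ and $\epsilon$. The upper bound covers all accretive matrices satisfying (\ref{acc}), and the lower bound already holds under the assumption of \cite{ZX}.

The results concern queries in the worst case over the dimension. We have not optimized the oracle-free gates in Lemma \ref{compile}, and we claim no bound on their number. The hard instances for the term $\Lambda$ are not Hermitian, so the complexity for sparse positive definite matrices may be smaller.

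\end{document}
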